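# Optimal Streaming Anomaly Detection Using Multiplicative Matrix Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monitoring systems must learn what is normal from the same unlabeled stream in which they look for anomalies, and an attacker may write to that stream. Existing guarantees for sketch-based subspace detectors say that their scores are close to those of a global singular value decomposition. They do not say that the decisions are right. In this paper, we give a deterministic one-pass algorithm that provably misses no anomaly.

Suppose that all but $z$ points of a stream of unit vectors lie within $\varepsilon$ of an unknown $k$-dimensional subspace, and that every point farther than $\zeta$ from it must be flagged on arrival. For any fixed $\delta>0$ and $\zeta/\varepsilon\ge(1+\delta)(1+\sqrt k)$, the algorithm stores $O(k)$ vectors and raises
$$O\left(kz\left(1+\frac{\log(1/\zeta)}{\log(2+\zeta/(\varepsilon\sqrt k))}\right)\right)$$
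false alarms, however long the stream is. It needs no clean training set, eigengap, or random order. We prove that for $k\ge2$ this count is optimal, even among randomized detectors with unlimited memory, and that $\sqrt k$ is a sharp threshold for $\zeta/\varepsilon$. When the residuals are not concentrated in one direction, the same algorithm works for any fixed ratio $\zeta/\varepsilon>1$, tolerates streams consisting mostly of anomalies, and follows concept drift.

## 1 Introduction

In network monitoring, machine diagnostics, and fraud detection, normal observations often lie near a low-dimensional subspace. The *subspace method* estimates this subspace and raises an alarm on points that are far from it. Huang and Kasiviswanathan [13] brought the method to high-dimensional streams. Their detector keeps a *Frequent Directions* sketch [18] of the points it has accepted and scores each new point by its reconstruction error.

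Their analysis, like the later one of Sharan *et al.* [22], compares the sketch with a global singular value decomposition (SVD) of the same points. This leaves open whether the detector catches the anomalies. The training data is selected by the detector's own decisions, so one error can cause further errors. In fact, even with an exact SVD and a clean training set, normal points alone can steer the detector into accepting a point orthogonal to the true subspace (Section 4.1).

In this paper, we ask what a detector can guarantee about its *decisions* on a worst-case unlabeled stream, and how much memory this takes. We show that the optimal guarantee is achievable in the memory needed to write down the subspace. Our algorithm, FreqSubspaces, differs from [13] in three ways. It learns only from the points it flags. It divides each such point by the square root of its own anomaly score, which caps the point's influence. Finally, it shrinks the sketch multiplicatively, so that the counting argument of Misra and Gries [19] applies to the *logarithms* of the eigenvalues.

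**Our Contributions.** Let $m$ be the ambient dimension and let $\rho=\zeta/\varepsilon$ be the *margin*. We establish the following properties.

(1) *No misses.* For fixed $\delta>0$ and $\rho\ge(1+\delta)(1+\sqrt k)$, the algorithm flags every anomaly and obeys the false alarm bound in the abstract (Theorem 8). It is deterministic, so this holds against an attacker who sees its entire state.

(2) *Small memory.* It stores $O(mk)$ numbers, regardless of $z$, $\zeta$, and the length of the stream. Every deterministic detector with such a guarantee needs $\Omega(k(m-k))$ bits once $\zeta$ is below an absolute constant (Proposition 14).

(3) *Optimality and a sharp threshold.* For $k\ge2$, no detector improves the false alarm bound by more than a constant factor. For fixed $\zeta$ and large $k$, the optimal count is $\Theta(kz)$ when $\rho\ge(1+\delta)\sqrt k$ and $\Omega(k^{3/2}z)$ when $\rho\le(1-\delta)\sqrt k$ (Theorem 15).

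(4) *Many anomalies, small margins, and drift.* The bound $z$ can be replaced by a bound on how many residuals *point the same way*. Under this condition any fixed margin $\rho>1$ suffices, and the condition is needed only on a recent window (Theorem 10).

The sketch also gives a low-rank approximation that competes with every $k$-dimensional subspace point by point, outside a small fraction of the data (Appendix A).

## 2 Related Work

Frequent Directions [18, 10] approximates a covariance matrix up to an additive error. Sharan *et al.* [22] turn such errors into pointwise bounds on subspace scores under an eigengap assumption. Price and Xun [20] approximate the top eigenvector of an adversarial stream when the spectral ratio is large. These results approximate ordinary PCA, so they inherit its sensitivity to outliers.

Poisoning attacks on PCA detectors were demonstrated by Rubinstein *et al.* [21], and Kloft and Laskov [15] analyze them for centroid detectors. Outlier-robust subspace estimation has guarantees offline [11, 3] and on streams of independent samples [6]. These do not cover irrevocable decisions on a stream in arbitrary order. Our requirement of never missing an anomaly is in the spirit of KWIK learning [17] and robustly-reliable learning [2].

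The closest algorithms are the deterministic online coresets of Woodruff and Yasuda [26] and Esfandiari *et al.* [8]. The latter keeps $k\cdot\mathrm{polylog}$ points of large ridge leverage score and approximates the largest distance to any $k$-dimensional subspace within a factor $\sqrt k\cdot\mathrm{polylog}$. The logarithms involve the stream length and a condition number. Outliers can be handled by peeling [1, 26], which multiplies the memory by $z$. One could instead learn from each alarm with probability about $1/z$, but this admits a chance of failure. Our algorithm has neither cost, and it has no logarithmic factor in the number of stored vectors or in the margin.

Several ingredients are borrowed. Normalizing a point by its Mahalanobis length underlies Tyler's estimator [24] and Khachiyan's rounding algorithm [14], and related weights are used for corrupted bandits [12]. Log-determinant potentials are standard in online row sampling [5]. The factor $1+\sqrt k$, and lower bounds from nearly orthogonal vectors, appear in work on misspecified linear models [7, 16]. To our knowledge, the multiplicative low-rank sketch, its detection guarantees, and the matching lower bounds for this problem are new.

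## 3 Preliminaries

**Notation.** Vectors are boldface columns. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $[Z|\mathbf y]$ for $Z$ with a column appended. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in non-increasing order, and singular values beyond the rank are zero. For a subspace $S\subseteq\mathbf R^m$, $P_S^\perp$ is the projection onto its orthogonal complement and $d_S(\mathbf y)=\|P_S^\perp\mathbf y\|$. Logarithms are natural. As in [13, 18], algorithms use exact real arithmetic.

We use three standard facts.

**Claim 1.** *Let $M$ be positive definite. For all matrices $V$ and vectors $\mathbf y,\mathbf r$ of compatible sizes:*

*(a) $\det(M+VV^\top)=\det(M)\det(I+V^\top M^{-1}V)$;*

*(b) $\langle\mathbf y,\mathbf r\rangle^2\le(\mathbf y^\top M^{-1}\mathbf y)(\mathbf r^\top M\mathbf r)$;*

*(c) $\mathbf y^\top(I+VV^\top)^{-1}\mathbf y=\min_{\mathbf x}\left(\|\mathbf y-V\mathbf x\|^2+\|\mathbf x\|^2\right)$.*

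## 4 Streaming Anomaly Detection

In this section, we state the task, present the algorithm, and prove its guarantees.

**Streaming Anomaly Detection Task.** Unit vectors $\mathbf y_1,\mathbf y_2,\ldots\in\mathbf R^m$ arrive one at a time. The detector must *accept* or *flag* each point before seeing the next, and it never receives labels. Fix integers $1\le k<m$ and $z\ge1$, and radii $0\le\varepsilon<\zeta\le1/2$.

**Definition 1.** *Let $S$ be a $k$-dimensional subspace. A point $\mathbf y$ is* normal *if $d_S(\mathbf y)\le\varepsilon$,* irregular *if $d_S(\mathbf y)>\varepsilon$, and* anomalous *if $d_S(\mathbf y)>\zeta$. A stream is* valid for $S$ *if it has at most $z$ irregular points. A* false alarm *is a flagged normal point. A detector is* sound *if, for every $S$ and every stream valid for $S$, it flags all anomalous points.*

The detector knows $k,z,\varepsilon,\zeta$, but not $S$. The goal is to **be sound while raising as few false alarms as possible.** The attacker chooses the normal points as well as the irregular ones, and new directions of $S$ may first appear at any time.

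### 4.1 Global Algorithm

The benchmark in [13] accepts a point if its distance to the top-$k$ singular subspace of the previously accepted points is at most a threshold. The subspace is recomputed after each batch.

**Claim 2.** *Let $k=2$, $z=1$, and $\varepsilon>0$, and let the threshold lie in $[\varepsilon,1)$. There is a valid stream on which this benchmark, started from a clean training set of any even size, raises infinitely many false alarms and accepts a point orthogonal to $S$.*

*Proof.* Let $S=\mathrm{span}(\mathbf e_1,\mathbf e_2)$, and train on $n$ copies each of $\mathbf e_1$ and $\mathbf e_2$. Send a batch with $n'>n/(2\varepsilon^2)$ copies each of $\sqrt{1-\varepsilon^2}\,\mathbf e_1\pm\varepsilon\mathbf e_3$. These points are normal and are accepted. The covariance becomes $\mathrm{diag}(n+2n'(1-\varepsilon^2),\,n,\,2n'\varepsilon^2)$, whose top subspace is $\mathrm{span}(\mathbf e_1,\mathbf e_3)$. Now $\mathbf e_3$ is accepted. Every subsequent copy of $\mathbf e_2$ is flagged and leaves the model unchanged. □

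A more accurate sketch of this benchmark therefore cannot solve the task.

### 4.2 Sketching Algorithm

Algorithm FreqSubspaces keeps a matrix $B_t$ with $\ell-1$ columns, starting from $B_0=0$. Besides $\ell\ge2$, its parameters are a threshold $\tau\ge0$, a learning rate $\eta>0$, a decay per alarm $\gamma\ge0$, and a decay per timestep $\varphi\ge0$. The last is used only for concept drift.

---

**Algorithm 1:** FreqSubspaces (detection and update at time $t$)

**Input:** $\mathbf y_t\in\mathbf R^m$ and $B_{t-1}\in\mathbf R^{m\times(\ell-1)}$

1. Compute the score $a_t\leftarrow\min_{\mathbf x}\left(\|\mathbf y_t-B_{t-1}\mathbf x\|^2+\|\mathbf x\|^2\right)$.
2. If $a_t\le\tau$, **accept** $\mathbf y_t$. Set $D_t\leftarrow[B_{t-1}|\mathbf 0]$ and $\theta_t\leftarrow e^{\varphi}$.
3. Otherwise **flag** $\mathbf y_t$. Set $D_t\leftarrow[B_{t-1}|\sqrt{\eta/a_t}\,\mathbf y_t]$ and $\theta_t\leftarrow e^{\varphi+\gamma}(1+\sigma_\ell(D_t)^2)$.
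4. Let $\sigma_i$ and $\mathbf u_i$ be the singular values and left singular vectors of $D_t$. For $i<\ell$, set the $i$th column of $B_t$ to $\sqrt{\max\{(1+\sigma_i^2)/\theta_t-1,\,0\}}\;\mathbf u_i$.

**Return:** the decision and $B_t$

---

The storage is $O(m\ell)$ numbers. For $\ell\le m$, an accepted point costs $O(m\ell)$ time, because only the singular values change. An alarm costs $O(m\ell+\ell^3)$ amortized time. To achieve this, store $B_t$ in the coordinates of at most $2\ell$ orthonormal vectors, extend this basis at each alarm, and compress it after every $\ell$ alarms.

### 4.3 Analysis of Algorithm FreqSubspaces

The algorithm accepts the points of an ellipsoid. We show that each false alarm enlarges this ellipsoid along $S$, which can happen only a limited number of times. We then show that the ellipsoid stays thin in every direction orthogonal to $S$.

Fix an arbitrary stream and an arbitrary $k$-dimensional subspace $S$. We use the following notation:

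1. $M_t=I+B_tB_t^\top$ and $N_t=I+D_tD_t^\top$;
2. $\mathbf r_t=P_S^\perp\mathbf y_t$;
3. $E_t=P_S^\perp(M_t-I)P_S^\perp$ and $\beta_t=1+\|E_t\|$;
4. $g=\log(1+\eta)$ and $\psi(\xi)=\log\frac{1+\eta}{1+\eta\xi}$ for $\xi\in[0,1]$.

The function $\psi$ is decreasing. Since $-\log(1-u)\ge u$,
$$\psi(\xi)\ge\frac{\eta(1-\xi)}{1+\eta}\ge0.\tag{1}$$
By Claim 1(c), $a_t=\mathbf y_t^\top M_{t-1}^{-1}\mathbf y_t>0$. If $\mathbf y_t$ is accepted then $N_t=M_{t-1}$. If it is flagged then, by Claim 1(a),
$$N_t=M_{t-1}+\frac{\eta}{a_t}\mathbf y_t\mathbf y_t^\top,\qquad\log\det N_t=\log\det M_{t-1}+g.\tag{2}$$
Thus every alarm adds the same amount to the log-determinant, just as every item adds one to the Misra–Gries counters.

**Claim 3.** *Let $\mu_t=1+\sigma_\ell(D_t)^2$. At every timestep,*
$$M_t\succeq N_t/\theta_t,\qquad M_t-I\preceq(N_t-I)/\theta_t,\qquad\log\det M_t\le\log\det N_t-\ell\log\mu_t.$$

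*Proof.* We have $\theta_t\ge\mu_t\ge1$, with $\mu_t=1$ when $\mathbf y_t$ is accepted. Hence $M_t$ is obtained from $N_t$ by replacing each eigenvalue $\lambda\ge1$ with $\max\{\lambda/\theta_t,1\}$. The first two statements follow one eigenvalue at a time. For the third, no eigenvalue increases. If $\mu_t>1$, then $N_t$ has $\ell$ eigenvalues $\lambda\ge\mu_t$, and each of them becomes at most $\lambda/\mu_t$. □

**Lemma 4.** *If there are $A$ alarms at times in $(t_0,t_1]$, then*
$$\sum_{t_0<t\le t_1}\log\theta_t\le A\left(\gamma+\frac g\ell\right)+\varphi(t_1-t_0)+\log\|M_{t_0}\|.$$

*Proof.* Summing (2) and the last part of Claim 3 over the interval gives
$$\ell\sum_t\log\mu_t\le Ag+\log\det M_{t_0}-\log\det M_{t_1}\le Ag+\ell\log\|M_{t_0}\|.$$
Here we used that $M_{t_1}\succeq I$ and that fewer than $\ell$ eigenvalues of $M_{t_0}$ differ from one. The decay terms contribute $A\gamma+\varphi(t_1-t_0)$. □

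The next lemma is the main property of the sketch. It makes no assumption on the stream.

**Lemma 5.** *Let $\nu\in(0,1]$ and $\xi_t=\min\{1,(d_S(\mathbf y_t)^2+\nu)/a_t\}$. For every interval $(t_0,t_1]$,*
$$\sum_{\text{alarms }t\in(t_0,t_1]}\psi(\xi_t)\le k\log\frac1\nu+k\sum_{t_0<t\le t_1}\log\theta_t.$$

*Proof.* Let $U\in\mathbf R^{m\times k}$ be an orthonormal basis of $S$, and let $K=(1/\nu-1)UU^\top$. For $M\succeq I$ define
$$\Phi(M)=\log\det(M+K)-\log\det M=\log\det\left(I_k+(1/\nu-1)U^\top M^{-1}U\right).$$
The second form shows that $0\le\Phi(M)\le k\log(1/\nu)$.

Consider an alarm at time $t$, and put $a_t'=\mathbf y_t^\top(M_{t-1}+K)^{-1}\mathbf y_t$. By (2) and Claim 1(a),
$$\Phi(N_t)-\Phi(M_{t-1})=\log(1+\eta a_t'/a_t)-\log(1+\eta).$$
Since $K\succeq0$, we have $a_t'\le a_t$. Since $M_{t-1}\succeq I$ and $(I+K)^{-1}=P_S^\perp+\nu UU^\top$, we also have $a_t'\le d_S(\mathbf y_t)^2+\nu$. Therefore
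$$\Phi(N_t)\le\Phi(M_{t-1})-\psi(\xi_t).$$
For an accepted point, $\Phi(N_t)=\Phi(M_{t-1})$.

By Claim 3, $M_t^{-1}\preceq\theta_tN_t^{-1}$. The second form of $\Phi$ is a $k\times k$ determinant and $\theta_t\ge1$, so
$$\Phi(M_t)\le\Phi(N_t)+k\log\theta_t.$$
Summing over the interval proves the lemma. □

We now bound the width of the ellipsoid outside $S$.

**Lemma 6.** *At every timestep, $\|\mathbf r_t\|^2\le\beta_{t-1}a_t$. Moreover,*
$$E_t\preceq\begin{cases}e^{-\varphi}E_{t-1}&\text{if }\mathbf y_t\text{ is accepted},\\[2pt] e^{-\varphi-\gamma}\left(E_{t-1}+\dfrac{\eta}{a_t}\mathbf r_t\mathbf r_t^\top\right)&\text{if }\mathbf y_t\text{ is flagged}.\end{cases}$$

*Proof.* By Claim 1(b),
$$\|\mathbf r_t\|^4=\langle\mathbf y_t,\mathbf r_t\rangle^2\le a_t\,\mathbf r_t^\top M_{t-1}\mathbf r_t\le a_t\beta_{t-1}\|\mathbf r_t\|^2.$$
For the recursion, multiply the second statement of Claim 3 by $P_S^\perp$ on both sides, and use (2) and the definition of $\theta_t$. □

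**Proposition 7.** *Let $\varphi=0$ and $\tau,\gamma>0$, and let the stream be valid for $S$.*

*(a) Every anomalous point is flagged, provided that*
$$\left(\tau+\frac{\eta\varepsilon^2}{\gamma}\right)(1+\eta)^z\le\zeta^2.\tag{3}$$

*(b) If $\nu\in(0,1]$ and $\varepsilon^2+\nu\le\tau$, then the number $F$ of false alarms in any finite prefix satisfies*
$$F\,\psi\left(\frac{\varepsilon^2+\nu}{\tau}\right)\le k\log\frac1\nu+k\left(\gamma+\frac g\ell\right)(F+z).\tag{4}$$

*Proof.* (a) Let $\beta^*=1+\eta\varepsilon^2/(\gamma\tau)$, and let $z_t$ count the irregular points up to time $t$. We show by induction that $\beta_t\le\beta^*(1+\eta)^{z_t}$. This holds for $\beta_0=1$. Put $b=\beta^*(1+\eta)^{z_{t-1}}$ and apply Lemma 6.

- An accepted point gives $\beta_t\le\beta_{t-1}$.
- A flagged irregular point gives $\beta_t\le\beta_{t-1}+\eta\|\mathbf r_t\|^2/a_t\le(1+\eta)\beta_{t-1}$.
- A flagged normal point has $\eta\|\mathbf r_t\|^2/a_t\le\eta\varepsilon^2/\tau=\gamma(\beta^*-1)\le\gamma(b-1)$. Hence $\beta_t-1\le e^{-\gamma}(1+\gamma)(b-1)\le b-1$.

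This completes the induction. Every accepted point therefore has $\|\mathbf r_t\|^2\le\tau\beta^*(1+\eta)^z$, which is at most $\zeta^2$ by (3).

(b) There are at most $F+z$ alarms, and each false alarm has $\xi_t\le(\varepsilon^2+\nu)/\tau$. Apply Lemmas 4 and 5 with $t_0=0$, and drop the nonnegative terms of the other alarms. □

Choosing the parameters gives the main upper bound.

**Theorem 8.** *In each of the following cases, Algorithm FreqSubspaces with suitable parameters is sound and obeys the stated bound on every valid stream.*

*(a) If $\delta\in(0,1]$ and $\zeta\ge(1+\delta)(1+\sqrt k)\varepsilon$, then with $\ell=\lceil20k/\delta\rceil$ the number of false alarms is*
$$O\left(\frac{kz}{\delta^2}\log\frac1{\delta\zeta}\right).$$

*(b) If $\Gamma\ge2$ and $\zeta\ge4\Gamma\sqrt k\,\varepsilon$, then with $\ell=8k$ the number of false alarms is at most*
$$kz\left(21+8\,\frac{\log(1/\zeta)}{\log\Gamma}\right).$$

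*Proof.* Set $\varphi=0$ in both cases.

(a) Let $x=\delta/10$ and $p=\sqrt k/(1+\sqrt k)\ge1/2$. Choose
$$\eta=\frac xz,\qquad\tau=(1+\sqrt k)\varepsilon^2+x\zeta^2,\qquad\gamma=\frac{(1-4x)p\eta}{k}.$$
Since $(1+\sqrt k)+k/p=(1+\sqrt k)^2$,
$$\tau+\frac{\eta\varepsilon^2}{\gamma}\le x\zeta^2+\frac{(1+\sqrt k)^2\varepsilon^2}{1-4x}\le\zeta^2\left(x+\frac1{(1+\delta)^2(1-4x)}\right).$$
Also $(1+\eta)^z\le1/(1-x)$, and $(1-x)(1-4x)\ge1-\delta/2\ge1/(1+\delta)$. The left side of (3) is thus at most $\zeta^2(\delta/9+1/(1+\delta))\le\zeta^2$. This proves soundness and shows that $\tau\le1$.

Take $\nu=xp\tau\in[x^2\zeta^2/2,\,1]$. Since $\varepsilon^2/\tau\le1-p$, we have $(\varepsilon^2+\nu)/\tau\le1-p(1-x)$. By (1) and $\eta\le x$,
$$\psi\left(\frac{\varepsilon^2+\nu}\tau\right)\ge p\eta\,\frac{1-x}{1+x}\ge(1-2x)p\eta.$$
On the other hand, $kg/\ell\le x\eta/2\le xp\eta$, so $k(\gamma+g/\ell)\le(1-3x)p\eta$. Inequality (4) gives $xp\eta F\le k\log(1/\nu)+p\eta z$, and hence
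$$F\le\frac{2kz}{x^2}\log\frac{2}{x^2\zeta^2}+\frac zx.$$

(b) Choose
$$1+\eta=\Gamma^{1/z},\qquad\tau=\frac{\zeta^2}{2\Gamma},\qquad\gamma=\frac g{8k}.$$
Then $g=(\log\Gamma)/z$ and $\eta\le ge^g\le g\Gamma$. The left side of (3) is at most $\zeta^2/2+8k\Gamma^2\varepsilon^2\le\zeta^2$, which proves soundness.

Take $\nu=\zeta^2/(8\Gamma^2)\ge\varepsilon^2$. Then $(\varepsilon^2+\nu)/\tau\le1/(2\Gamma)$, and $\psi(1/(2\Gamma))\ge g-\eta/(2\Gamma)\ge g/2$. Since $k(\gamma+g/\ell)=g/4$, inequality (4) gives
$$F\le z+4kz\,\frac{\log(8\Gamma^2/\zeta^2)}{\log\Gamma}.$$
The stated bound follows from $8\le\Gamma^3$. □

### 4.4 Many Anomalies and Concept Drift

Theorem 8 treats the irregular points as if they all cooperated, and the noise as if it all lay in one direction. We now replace both assumptions by one quantity that measures the actual alignment.

**Definition 2.** *The* clipped residual *of $\mathbf y_t$ is $\mathbf c_t=\mathbf r_t/\max\{\|\mathbf r_t\|,\zeta\}$. A segment of the stream is* $(z,w)$-spread *for $S$ if $\|\sum_{t\in T}\mathbf c_t\mathbf c_t^\top\|\le z$ for every set $T$ of at most $w$ times in the segment.*

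A spread segment may contain far more than $z$ anomalies. In this subsection we do not assume validity. Fix $\alpha\in(0,1]$ with $\varepsilon^2\le(1-\alpha)\zeta^2$ and an integer $\ell\ge20k/\alpha$. Also fix a window length $H\in\{1,2,\ldots,\infty\}$. Set
$$\tau=\left(1-\frac\alpha2\right)\zeta^2,\quad\eta=\frac\alpha{8z},\quad\gamma=\frac\eta\ell,\quad w=\left\lceil\frac1\gamma\right\rceil,\quad L=\log\frac{8\ell}{\alpha\zeta^2},\quad\varphi=\frac LH.\tag{5}$$

**Lemma 9.** *Suppose that the segment $(t_0,t_1]$ is $(z,w)$-spread for $S$. Let $\Lambda=\|M_{t_0}-I\|$ and*
$$b_t=\max\left\{\frac1{1-\alpha/2},\ \frac{1+\Lambda e^{-\varphi(t-t_0)}}{1-\alpha/4}\right\}.$$
*Then $\beta_t\le b_t$ for $t_0\le t\le t_1$.*

*Proof.* We use induction on $t$. The case $t=t_0$ holds because $\|E_{t_0}\|\le\Lambda$. For an alarm at time $s\in(t_0,t]$, Lemma 6 and the induction hypothesis give
$$a_s\ge\max\left\{\tau,\frac{\|\mathbf r_s\|^2}{b_{s-1}}\right\}\ge\frac{\max\{\zeta^2,\|\mathbf r_s\|^2\}}{b_{s-1}}.$$
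Thus $\mathbf r_s\mathbf r_s^\top/a_s\preceq b_{s-1}\mathbf c_s\mathbf c_s^\top$. The sequence $b_se^{\varphi s}$ is non-decreasing, so $e^{-\varphi(t-s+1)}b_{s-1}\le b_t$.

Let $s_1>s_2>\cdots$ be the alarm times in $(t_0,t]$. Unrolling the recursion in Lemma 6 gives
$$E_t\preceq e^{-\varphi(t-t_0)}E_{t_0}+\eta b_t\sum_{j\ge1}e^{-\gamma j}\mathbf c_{s_j}\mathbf c_{s_j}^\top.$$
Split the sum into consecutive blocks of $w$ terms. Since $\gamma w\ge1$, its norm is at most $z\sum_{i\ge0}e^{-i}\le2z$. Therefore
$$\beta_t\le1+\Lambda e^{-\varphi(t-t_0)}+\frac\alpha4b_t\le b_t.\qquad\square$$

**Theorem 10.** *Run Algorithm FreqSubspaces with the parameters (5) on an arbitrary stream. The following hold simultaneously for all $k$-dimensional subspaces $S$.*

*(a) If $d_S(\mathbf y_t)>\zeta$ and the $H$ points preceding $\mathbf y_t$ (all preceding points, if there are fewer) are $(z,w)$-spread for $S$, then $\mathbf y_t$ is flagged.*

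*(b) In any finite interval of at most $H$ timesteps containing $Z$ irregular points, the number of false alarms is at most*
$$\frac{240\,kzL}{\alpha^2}+\frac{20k}{\alpha\ell}\,Z.$$

*Proof.* We first bound the size of the sketch. By Claim 3, an accepted point does not increase $\|M_t-I\|$, and an alarm gives $\|M_t-I\|\le e^{-\gamma}(\|M_{t-1}-I\|+\eta/\tau)$. Since $e^{-\gamma}(1+\gamma)\le1$, induction yields
$$\|M_t-I\|\le\frac\eta{\gamma\tau}\le\frac{2\ell}{\zeta^2}=\frac\alpha4e^L\quad\text{for all }t.\tag{6}$$

(a) Apply Lemma 9 with $t_1=t-1$ and $t_0=\max\{0,t-1-H\}$. If $t_0=0$ then $\Lambda=0$. Otherwise $\varphi(t_1-t_0)=L$. In both cases (6) gives $\Lambda e^{-\varphi(t_1-t_0)}\le\alpha/4$. Since $(1+\alpha/4)(1-\alpha/2)\le1-\alpha/4$, we obtain $\beta_{t-1}\le1/(1-\alpha/2)$. By Lemma 6, $a_t\ge(1-\alpha/2)\|\mathbf r_t\|^2>\tau$.

(b) Take $\nu=\alpha\zeta^2/4$. Each false alarm has $1-\xi_t\ge(\tau-\varepsilon^2-\nu)/\tau\ge\alpha/4$, so $\psi(\xi_t)\ge\alpha\eta/5$ by (1). For the interval $(t_0,t_1]$, each of $\log(1/\nu)$, $\varphi(t_1-t_0)$, and $\log\|M_{t_0}\|$ is at most $L$. Lemmas 4 and 5 give
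$$\frac{\alpha\eta}5F\le3kL+\frac{2k\eta}\ell(F+Z).$$
Using $2k\eta/\ell\le\alpha\eta/10$ and solving for $F$ completes the proof. □

**Remark.** Different windows may use different subspaces $S$. After an arbitrary change of subspace, the detector is therefore sound again within $H$ steps, without detecting the change. The theorem also covers worst-case noise. Take $\alpha=1/2$, $\ell=40k$, and $z=2z_0$, so that $w=640kz$. If $\zeta\ge36\sqrt k\,\varepsilon$, then $z_0+w\varepsilon^2/\zeta^2\le z$. Hence every window with at most $z_0$ irregular points is $(z,w)$-spread, and the attacker may renew its budget in every window of an infinite stream.

**Corollary 11.** *There is an absolute constant $C$ with the following property. Consider $n\ge2$ points, all but $z_0$ of which have residual directions drawn independently and uniformly from the unit sphere of $S^\perp$. After seeing these directions, an attacker chooses the residual lengths, the components in $S$, the remaining $z_0$ points, and the order. Suppose that $m-k\ge C(\ell/\alpha)\log n$. Then with probability at least $1-1/n$, the algorithm with $H=\infty$ and a suitable $z=O(z_0+1)$ flags every anomalous point and raises*
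$$O\left(\frac{k(z_0+1)L}{\alpha^2}+\frac k{\alpha\ell}Z\right)$$
*false alarms, where $Z$ is the total number of irregular points.*

*Proof.* Let $d=m-k$. By [25, Theorem 5.39], a matrix of at most $w$ independent uniform unit vectors in $\mathbf R^d$ has norm at most $(\sqrt w+C_0\sqrt d+u)/\sqrt d$, except with probability $2e^{-c_0u^2}$. Here $C_0,c_0>0$ are absolute constants. Take $u$ to be a large multiple of $\sqrt{w\log n}$ and apply a union bound over the sets $T$ of size at most $w$. Since $\|\mathbf c_t\|\le1$, with probability at least $1-1/n$ all these sets satisfy
$$\Big\|\sum_{t\in T}\mathbf c_t\mathbf c_t^\top\Big\|\le z_0+C_1\left(1+\frac{w\log n}d\right)$$
for an absolute integer constant $C_1$. Set $z=2(z_0+C_1)$ and $C=18C_1$. Since $w\le9\ell z/\alpha$, the right side is at most $z$. Theorem 10 now applies. □

For example, the margin may be $1.01$ and 99% of the points may be anomalous. In this setting, a sketch of $O(k)$ vectors still misses nothing. It flags at most 1% of the normal points, plus $O(k(z_0+1)\log(k/\zeta))$ more.

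## 5 Optimality Analysis

In this section, we prove lower bounds for the task of Definition 1. Assume $\varepsilon>0$ and let $\rho=\zeta/\varepsilon$. Call a randomized detector *weakly sound* if it flags each anomalous point of each valid stream with probability at least $1/2$. Its time and memory are unrestricted. Let $S_0=\mathrm{span}(\mathbf e_1,\ldots,\mathbf e_k)$.

**Lemma 12.** *Suppose that $\mathbf x_1,\ldots,\mathbf x_N\in S_0$ are unit vectors and that $\mathbf v_1,\ldots,\mathbf v_N\in S_0$ satisfy*
$$\|\mathbf v_i\|\le1,\qquad|\langle\mathbf x_i,\mathbf v_i\rangle|>\zeta,\qquad|\langle\mathbf x_j,\mathbf v_i\rangle|\le\varepsilon\ \text{ for all }j<i.$$
*Then there is a stream contained in $S_0$ on which every weakly sound detector raises at least $Nz/2$ false alarms in expectation.*

*Proof.* Send $z$ copies of $\mathbf x_1$, then $z$ copies of $\mathbf x_2$, and so on. Let $S_i$ be the hyperplane of $\mathrm{span}(\mathbf e_1,\ldots,\mathbf e_{k+1})$ with unit normal $\mathbf v_i+\sqrt{1-\|\mathbf v_i\|^2}\,\mathbf e_{k+1}$. It has dimension $k$, and $d_{S_i}(\mathbf y)=|\langle\mathbf y,\mathbf v_i\rangle|$ for $\mathbf y\in S_0$.

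The prefix ending at any copy of $\mathbf x_i$ is valid for $S_i$, and its last point is anomalous for $S_i$. That point is therefore flagged with probability at least $1/2$. All $Nz$ points are normal for $S_0$. □

We use the following known fact [4]. If $d$ is a power of $4$, then $\mathbf R^d$ has $\lfloor d/2\rfloor+1$ orthonormal bases such that any two vectors from different bases have inner product $\pm1/\sqrt d$.

**Proposition 13.** *The hypothesis of Lemma 12 can be satisfied with each of the following:*

*(a) $N\ge\dfrac k4\max\left\{1,\ \dfrac{\log(1/(2\zeta))}{\log(2+4\rho/\sqrt k)}\right\}$, if $k\ge2$;*

*(b) $N\ge q^3$, if $q\equiv3\pmod4$ is a prime with $\rho<q\le\sqrt k$;*

*(c) $N=\lfloor\exp(k/(4\rho^2))\rfloor$.*

*Proof.* (a) Let $d$ be the largest power of $4$ with $d\le k-1$, so that $d\ge k/4$. Let $h=\lfloor d/2\rfloor+1$, and let $X_0,\ldots,X_{h-1}$ be bases of $\mathrm{span}(\mathbf e_1,\ldots,\mathbf e_d)$ as above. Put $R=2+2\rho/\sqrt d$ and $s_j=2\zeta R^j$. Let $J\ge0$ be the largest index with $s_J\le1$.

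For $j=0,\ldots,J$ in order, and for each $\mathbf u\in X_{j\bmod h}$, append the pair
$$\mathbf x=\sqrt{1-s_j^2}\,\mathbf e_k+s_j\mathbf u,\qquad\mathbf v=R^{-j}\mathbf u.$$
Then $\|\mathbf v\|\le1$ and $\langle\mathbf x,\mathbf v\rangle=2\zeta$. Earlier points of level $j$ are orthogonal to $\mathbf v$. A point $\mathbf x'$ of level $j-i$ with $i\ge1$, built from $\mathbf u'$, satisfies
$$|\langle\mathbf x',\mathbf v\rangle|=2\zeta R^{-i}|\langle\mathbf u',\mathbf u\rangle|.$$
Note that $2\zeta/R\le\varepsilon\sqrt d$. If $i<h$, the two bases differ, and this quantity is at most $2\zeta/(R\sqrt d)\le\varepsilon$. If $i\ge h$, it is at most $\varepsilon\sqrt d\,2^{-\lfloor d/2\rfloor}\le\varepsilon$.

We obtain $N=d(J+1)$ pairs. The bound follows from $J+1>\log(1/(2\zeta))/\log R$ and $R\le2+4\rho/\sqrt k$.

For (b) and (c), it suffices to find $N$ unit vectors whose pairwise inner products are less than $1/\rho$ in absolute value. We can then take $\mathbf v_i=\zeta'\mathbf x_i$ with $\zeta'$ slightly larger than $\zeta$.

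(b) We use a construction in the style of Steiner frames [9]. Let $\chi$ be the quadratic character of $\mathbf F_q$, with $\chi(0)$ redefined as $1$. Since $q\equiv3\pmod4$, we have $\sum_a\chi(a)\chi(a+s)=-1$ for every $s\ne0$. Index $q^2$ coordinates by the affine plane $\mathbf F_q^2$. On each of its $q(q+1)$ lines, place the $q$ cyclic shifts of $\chi/\sqrt q$. Two vectors on the same line have inner product $-1/q$. Distinct lines share at most one point, so all other inner products are at most $1/q$ in absolute value. This gives $q^2(q+1)$ vectors.

(c) Two independent uniform vectors from $\{\pm1/\sqrt k\}^k$ have inner product at least $1/\rho$ in absolute value with probability at most $2e^{-k/(2\rho^2)}$, by Hoeffding's inequality. A union bound over the $\binom N2$ pairs gives a probability less than one. □

We next bound the memory, which includes everything a detector retains between points.

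**Proposition 14.** *A deterministic sound detector that raises finitely many false alarms on every valid stream needs at least $k(m-k)\log_2(c/\zeta)$ bits, for an absolute constant $c>0$.*

*Proof.* Fix $S$. As long as the current state would flag some unit vector of $S$, send that vector. This process stops, since each step is a false alarm. The final state accepts every unit vector of $S$. By soundness and $z\ge1$, it accepts no point farther than $\zeta$ from $S$.

If $S$ and $S'$ lead to the same final state, then every unit vector of $S'$ is within $\zeta$ of $S$. Equivalently, $\|P_S^\perp-P_{S'}^\perp\|\le\zeta$. By Szarek's entropy bound [23], there are at least $(c/\zeta)^{k(m-k)}$ subspaces of dimension $k$ at pairwise distance greater than $\zeta$ in this metric. They require distinct states. □

Together with Theorem 8, these bounds determine the optimal number of false alarms.

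**Theorem 15.** *Fix $\delta\in(0,1)$, and let $2\le k<m$, $z\ge1$, and $0<\varepsilon<\zeta\le1/2$. Let $F^*$ be the optimal worst-case expected number of false alarms among weakly sound detectors.*

*(a) If $\rho\ge(1+\delta)(1+\sqrt k)$, then*
$$F^*=\Theta\left(kz\left(1+\frac{\log(1/\zeta)}{\log(2+\rho/\sqrt k)}\right)\right).$$
*Algorithm FreqSubspaces attains this order deterministically, with no misses and $O(k)$ stored vectors. The constants depend only on $\delta$.*

*(b) If $\rho\le(1-\delta)\sqrt k$ and $k$ is large enough in terms of $\delta$, then*
$$F^*=\Omega\left(z\cdot\max\left\{k^{3/2},\,e^{k/(4\rho^2)}\right\}\right).$$

*Proof.* (a) The lower bound follows from Lemma 12 and Proposition 13(a). For the upper bound, use Theorem 8(a) when $\rho<8\sqrt k$, and Theorem 8(b) with $\Gamma=\rho/(4\sqrt k)$ otherwise.

(b) By the prime number theorem for arithmetic progressions, for large $k$ there is a prime $q\equiv3\pmod4$ in $((1-\delta/2)\sqrt k,\sqrt k]$. Apply Lemma 12 with Proposition 13(b) and (c). □

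## 6 Conclusion

We gave a deterministic sketch that learns a normal subspace from an unlabeled, poisoned stream without accepting any anomaly. Above the sharp margin threshold $\sqrt k$, it raises the optimal number of false alarms up to a constant factor and stores only $O(k)$ vectors. For spread residuals, it handles margins near one, a majority of anomalies, and concept drift.

Our results are theoretical and assume exact arithmetic. Below the threshold we prove only lower bounds for worst-case noise. We also do not know whether the term $kZ/(\alpha\ell)$ in Theorem 10 is necessary for a given amount of memory.
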